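\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\newtheorem{conj}[subsection]{Conjecture}
\theoremstyle{definition}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[The golden ratio and the smallest Voronoi region]{The golden ratio and the smallest Voronoi region in optimal quantization of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An optimal set of two-means divides an equilateral triangle in the golden ratio. We ask how small the probability of a Voronoi region of an optimal set of $n$-means can be, for uniform distributions on convex bodies in $\R^d$, $d\ge2$. For $n=2$ the minimum is $t^d$, where $t>0$ solves $t+\dots+t^d=d/2$. The regular simplex attains it: in every dimension its optimal sets of two-means are exactly $d+1$ sets, each cutting off one vertex. For fixed $d$ and $n\to\infty$ the infimum is asymptotic to $(\kappa_dn)^{-3d/(d+2)}$, where $\kappa_d$ comes from an explicit recursion.
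\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a probability distribution by finitely many points, chosen to make the mean squared error small. Our reference for the theory is \cite{GL}. Let $X$ be a random vector whose distribution $P$ has a density and compact support. Its $n$th \emph{quantization error} is
\[V_n=\inf\Big\{\E\min_{a\in\alpha}\|X-a\|^2:\ \operatorname{card}(\alpha)\le n\Big\},\]
where the norm is Euclidean. A minimizer $\alpha$ is an \emph{optimal set of $n$-means}. The \emph{Voronoi region} $M(a|\alpha)$ consists of the points of the support for which $a$ is a nearest element of $\alpha$. We rely on the following facts \cite[Section 4]{GL}.

\begin{prop}\label{basic}
Optimal sets of $n$-means exist and have $n$ elements. If $\alpha$ is one, then each $M(a|\alpha)$ has positive probability and has centroid $a$ with respect to $P$.
\end{prop}

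Dettmann and Roychowdhury \cite{DR} found that an optimal set of two-means cuts an equilateral triangle into a triangle and a trapezoid whose areas are in the golden ratio. It is natural to wonder whether any convex set is divided more unevenly. More generally, \emph{how small can a region of an optimal quantizer of a convex body be?} From now on $P$ is uniform on a convex body $K\subset\R^d$, $d\ge2$, and
\[\mu_{n,d}=\inf P(M(a|\alpha)),\]
the infimum being over all such $K$, all optimal sets $\alpha$ of $n$-means, and all $a\in\alpha$.

For a fixed distribution in a large class, Graf, Luschgy and Pag\`es \cite{GLP} proved that regions meeting a fixed compact subset of the interior of the support have probability of order $1/n$. Their constants depend on the distribution. The probability of the lightest region also governs the statistical error bounds for clustering in \cite{KKZ}. The closest geometric result is Gr\"unbaum's inequality \cite{G}: a hyperplane through the centroid of $K$ leaves probability at least $(d/(d+1))^d$ on each side. The hyperplane separating two optimal means need not contain the centroid.

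We answer the question exactly for $n=2$ and asymptotically for large $n$. Let $t_d$ be the positive root of
\begin{equation}\label{td}
t+t^2+\dots+t^d=d/2,
\end{equation}
so that $1/t_2$ is the golden ratio. Theorem~\ref{thbody} shows that both regions of an optimal set of two-means have probability at least $t_d^d$. Theorem~\ref{thsimplex} determines all optimal sets of two-means of the regular simplex in every dimension, and they attain this bound. Hence $\mu_{2,d}=t_d^d$, and the division found in \cite{DR} is as uneven as is possible in the plane. In the last section we prove that, for fixed $d$,
\[\mu_{n,d}\sim(\kappa_dn)^{-3d/(d+2)}\qquad(n\to\infty),\]
with $\kappa_d$ defined in Lemma~\ref{seq}. Thin cones are asymptotically extremal. The exact value for each $n\ge3$ is left as a conjecture.

Comparison with a cone is Gr\"unbaum's idea. Exponential random variables were used to study sections of the simplex by Webb \cite{W}, and reductions to vectors with few distinct coordinates appear, for other functionals, in \cite{AG,BP}. Our preliminary estimates for large $n$ insert and delete single points, as in \cite{CL,GLP}. The sharp constant comes from moving many points at once from a tip of the body to its middle.

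\section{Some basic results relating to convex bodies and cones}

Let $f$ and $F$ be the density and distribution function of a one-dimensional projection of $X$. By the Brunn--Minkowski inequality, $f^{1/(d-1)}$ and $F^{1/d}$ are concave on the support. For a cone projected onto the normal of its base, with the apex at $0$, the density is proportional to $x^{d-1}$. The centroid of $[u,v]$ for this density is
\[c(u,v)=\frac d{d+1}\,\frac{v^{d+1}-u^{d+1}}{v^d-u^d},\]
which is homogeneous of degree one and strictly increasing in each variable. Define an increasing sequence by
\begin{equation}\label{rec}
y_0=0,\qquad y_1=1,\qquad c(y_{j-1},y_j)+c(y_j,y_{j+1})=2y_j\quad(j\ge1).
\end{equation}

\begin{lemma}\label{seq}
We have $y_2=1/t_d$, and $\kappa_d=\lim_{j\to\infty}y_j^{(d+2)/3}/j$ exists in $(0,\infty)$.
\end{lemma}

\begin{proof}
With $t=1/y_2$, the equation $c(0,t)+c(t,1)=2t$ reduces to $2t(1-t^d)=d(1-t)$, which is \eqref{td}.

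Put $h_j=y_j-y_{j-1}$. Each centroid lies to the right of the midpoint of its interval, so $h_{j+1}\le h_j$ and $h_j/y_j\le1/j$. Expanding \eqref{rec} gives
\[\frac{h_j}2-\frac{(d-1)h_j^2}{12y_j}=\frac{h_{j+1}}2+\frac{(d-1)h_{j+1}^2}{12y_j}+O(h_jj^{-2}).\]
Thus $h_{j+1}/h_j=1-(d-1)h_j/(3y_j)+O(j^{-2})$, and consecutive terms of $h_jy_j^{(d-1)/3}$ have ratio $1+O(j^{-2})$. This sequence therefore has a finite positive limit, and so do the increments of $y_j^{(d+2)/3}$.
\end{proof}

\begin{lemma}\label{compare}
Consider a measure with positive density on an interval with left endpoint $x_0$. Let $G(x)$ be the mass of $[x_0,x]$, and suppose that $G^{1/d}$ is concave. Let $x_0<x_1<\cdots$ be a finite or infinite sequence in the interval, such that $x_j$ is midway between the centroids of $[x_{j-1},x_j]$ and $[x_j,x_{j+1}]$ whenever both are defined. Then $u_j=G(x_j)^{1/d}$ satisfies $u_j\le u_1y_j$. Equality holds for $j=2$ if and only if $G^{1/d}$ is affine on $[x_0,x_2]$.
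\end{lemma}

\begin{proof}
In the variable $u=G(x)^{1/d}$ the density is proportional to $u^{d-1}$, and $x$ is an increasing convex function of $u$. So $x-x_j\ge\lambda(u-u_j)$ for some $\lambda>0$. Average this over each of the two intervals adjacent to $x_j$, and add. We get
\[c(u_{j-1},u_j)+c(u_j,u_{j+1})\le2u_j,\]
with equality exactly when $x$ is affine in $u$ on their union. By \eqref{rec}, if $u_{j-1}/u_j\ge y_{j-1}/y_j$, then $u_j/u_{j+1}\ge y_j/y_{j+1}$. Since $u_0=y_0=0$, the lemma follows by induction.
\end{proof}

\begin{note}\label{two}
For a unit vector $\theta$, put $Y_\theta=\langle\theta,X-\E X\rangle$. The two points $\E X+(x\pm r)\theta$, $r\ge0$, have error $V_1-\Var Y_\theta+\E(|Y_\theta-x|-r)^2$. By Proposition~\ref{basic}, every optimal pair has this form. Minimizing in $r$ gives
\begin{equation}\label{gain}
V_1-V_2=\max_{\theta,x}\big[(\E|Y_\theta-x|)^2-x^2\big].
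\end{equation}
The maximizers give the hyperplanes $\{Y_\theta=x\}$ that separate optimal pairs.
\end{note}

\section{Optimal sets of 2-means for convex bodies}

\begin{theorem}\label{thbody}
Let $P$ be uniform on a convex body $K\subset\R^d$, $d\ge2$. Each Voronoi region of an optimal set of two-means has probability at least $t_d^d$. Equality holds if and only if $K$ is a cone with its apex in that region and its base parallel to the separating hyperplane.
\end{theorem}

\begin{proof}
Project onto the line through the two means, oriented so that the given region is on the left. Let the image of $K$ be $[x_0,x_2]$ and let the cut be at $x_1$. Lemma~\ref{compare} gives $1\le F(x_1)^{1/d}y_2$, which is the inequality.

Equality means that $F^{1/d}$ is affine on $[x_0,x_2]$, and this holds for the cones described. Conversely, suppose that it is affine, and take $v\in K$ projecting to $x_0$. For $0<\lambda<1$, the set $v+\lambda(K-v)$ lies in the cap of $K$ of relative height $\lambda$ and has the same volume. So the two sets coincide for every $\lambda$. Thus $K$ is the cone with apex $v$ over its section at $x_2$.
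\end{proof}

\begin{note}
Applying Lemma~\ref{compare} in dimension $d+1$ to $G(x)=x^d$ shows that $t_d^d$ decreases with $d$. Its limit is the root $p=0.2031\ldots$ of $2(1-p)=-\log p$. So in every dimension each of the two regions holds more than a fifth of the volume.
\end{note}

\section{Optimal sets of 2-means for regular simplices}

Put $N=d+1$, and let $X$ be uniform on $\{x\in[0,\infty)^N:\sum x_i=1\}$. We first show that an optimal cut is parallel to two complementary faces, and then compare the possible pairs of faces.

Let $E_1,\dots,E_N,E,E'$ be independent exponential variables of mean one. We may take $X_i=E_i/\sum_jE_j$, and then $X$ is independent of $\sum_jE_j$. In \eqref{gain} we have $\sum\theta_i=0$. With $b_i=\theta_i-x$ it follows that
\[N\,\E|Y_\theta-x|=\E|S|=:\Phi(b),\qquad S=\sum b_iE_i.\]
An optimal hyperplane meets the interior of the simplex, so its vector $b$ has coordinates of both signs.

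\begin{lemma}\label{values}
Suppose that $b$ has coordinates of both signs and maximizes $\Phi$ among vectors with the same $\sum b_i$ and $\sum b_i^2$. Then its coordinates take exactly two values.
\end{lemma}

\begin{proof}
The density $\rho$ of $S$ is positive and continuous, and near $b$ it depends continuously on the coefficients in the uniform norm. Put
\[\phi(y)=\E\sgn(S+yE),\qquad H(y,z)=2\,\E\rho(-yE-zE').\]
Since $E_i+E$ has density $xe^{-x}$, we have $\partial_i\Phi=\phi(b_i)$. If $U$ is independent of $(E,E')$ and $y\ne z$, characteristic functions show that $U+yE+zE'$ has density
\[\frac{\Pr(U+zE\le x)-\Pr(U+yE\le x)}{y-z}.\]
It follows that $\phi(y)-\phi(z)=(y-z)H(y,z)$, and that $\Phi$ is $C^2$ near $b$ with
\[\partial_i\partial_j\Phi=(1+\delta_{ij})H(b_i,b_j).\]

Let $z_1<\dots<z_p$ be the distinct coordinates. Let $I_g$ be the set of indices at which $z_g$ occurs, and put $m_g=\operatorname{card}(I_g)$ and $B=\sum b_i$. The Lagrange condition makes $\phi(b_i)$ an affine function of $b_i$, of slope $\beta$ say. So $H(z_g,z_h)=\beta>0$ for $g\ne h$. Write $H(z_g,z_g)=\beta(1-e_g)$ and $r_g=(m_g+1)e_g$. The second order condition is
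\begin{equation}\label{second}
Q(w):=\sum_ge_g\Big[\Big(\sum_{i\in I_g}w_i\Big)^2+\sum_{i\in I_g}w_i^2\Big]\ge0
\quad\text{if }\sum w_i=\sum b_iw_i=0.
\end{equation}
As $\Phi$ is homogeneous of degree one, its Hessian annihilates $b$. This reads
\begin{equation}\label{euler}
r_gz_g=z_g+B.
\end{equation}
In particular, at most one $e_g$ vanishes.

A kernel is totally positive if its minors, taken with increasing arguments, are nonnegative. We use three standard facts from \cite{K}: $e^{uv}$ is totally positive; $\rho(u-v)$ is totally positive when $\rho$ is a convolution of exponential densities and their reflections; and minors of composed kernels obey the Cauchy--Binet formula. The density of $yE$ at $u$ is $|y|^{-1}e^{-u/y}\mathbf 1_{\{u/y>0\}}$. This kernel consists of two totally positive diagonal blocks, so it is totally positive. Reversing the rows shows that the minors of $\rho(-u-v)$ of orders two and three are nonpositive. Hence the same is true of $H$, with zero arguments covered by continuity.

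Suppose that $p\ge3$. For $g<h<i$, the minors of order two give $e_g\ge0$, $e_h\le0$ and $e_i\ge0$. If $p\ge4$, then $e_2=e_3=0$, which is impossible. So $p=3$, and the minor of order three gives
\begin{equation}\label{minor}
e_1e_2+e_1e_3+e_2e_3-e_1e_2e_3\le0.
\end{equation}
This excludes $e_2=0$, so $e_2<0$. Also $m_2=1$, since otherwise the difference of two coordinate vectors from $I_2$ violates \eqref{second}.

Now restrict $Q$ to vectors with a constant value $w_g$ on each $I_g$. There $Q(w)=\sum m_gr_gw_g^2$. By \eqref{euler}, the associated bilinear form satisfies
\[Q(z,w)=\sum m_g(z_g+B)w_g,\qquad Q(z,z)=\|b\|^2+B^2>0.\]
If $e_3=0$, then $Q$ has signature $(1,1)$ in $(w_1,w_2)$. Choose these coordinates so that $Q(z,w)=0$ and $Q(w)<0$, and choose $w_3$ so that $\sum m_gw_g=0$. This contradicts \eqref{second}. The case $e_1=0$ is the same.

Thus $e_1,e_3>0$, and \eqref{minor} gives $\sum(m_g+1)/r_g\ge1$. Since $m_2=1$, it follows that $\sum m_g/r_g\ge1/2$. The vector $v=(1/r_g)_g$ therefore satisfies
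\[Q(v,w)=\sum m_gw_g,\qquad Q(v,v)\ge\tfrac12,\qquad Q(v,z)=B.\]
As $z_1<0<z_3$, equation \eqref{euler} gives $z_1<-B<z_3$, so $B^2<\|b\|^2$. Hence the Gram matrix of $v,z$ is positive definite. But $Q$ has signature $(2,1)$, so it is negative on the line $Q$-orthogonal to $v$ and $z$. This again contradicts \eqref{second}.
\end{proof}

After a permutation of coordinates, an optimal hyperplane is therefore a level set of $X_1+\dots+X_k$, where $1\le k\le l:=N-k$. This sum has the beta distribution with parameters $k,l$. For the corresponding direction $\theta$, put
\[W=NY_\theta=\sqrt{\frac{N^3}{kl}}\Big(X_1+\dots+X_k-\frac kN\Big),\]
\[h(x)=\E|W-x|,\qquad J(x)=h(x)^2-x^2,\qquad\Gamma_k=\max_xJ(x).\]
We have to prove that $\Gamma_k<\Gamma_1$ for $k\ge2$. The margin is small: for the tetrahedron $\Gamma_2=0.5625$ and $\Gamma_1=0.5641\ldots$.

Introduce the parameters
\[\lambda=\sqrt{\frac l{kN}},\quad\nu=\sqrt{\frac k{lN}},\quad s=\lambda-\nu,\quad\ep=\lambda\nu=\frac1N,\quad q=s^2=\frac1k+\frac1l-4\ep.\]
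The density of $W$ is $f(x)=f(0)(1+\lambda x)^{k-1}(1-\nu x)^{l-1}$ on $(-1/\lambda,1/\nu)$. The function $D(x)=(1+\lambda x)(1-\nu x)f(x)$ satisfies $D'=-xf$. Hence
\begin{equation}\label{hzero}
h_0:=h(0)=2f(0)=2\sqrt{\frac{kl}N}\binom Nk\frac{k^kl^l}{N^N}.
\end{equation}
We need a precise estimate of $h'(0)=\Pr(W<0)-\Pr(W>0)$. This quantity is related to the binomial form of Ramanujan's equation studied in \cite{JS}.

\begin{lemma}\label{slope}
With $\delta=4q/135+2\ep/15$ and $\omega=1/3+\delta$, we have $0\le h'(0)\le h_0s\omega$.
\end{lemma}

\begin{proof}
For $u>0$, define $\xi_+>\nu$ and $\xi_->\lambda$ by $D(\pm1/\xi_\pm)=f(0)e^{-u}$. From $D'=-xf$ we obtain
\begin{equation}\label{level}
\frac{h'(0)}{h_0}=\frac12\int_0^\infty e^{-u}(\xi_--\xi_+)\,du,\qquad
u=\int_{\xi_\pm}^\infty\frac{d\xi}{p_\pm(\xi)},
\end{equation}
where $p_\pm(\xi)=\xi(\xi\pm\lambda)(\xi\mp\nu)$. Since $p_-(\xi+s)\ge p_+(\xi)$ for $\xi>\nu$, we have $\xi_--\xi_+\le s$. Moreover,
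\[p_\pm(\zeta\mp s/3)=\zeta^3-A\zeta\pm B,\qquad A=\frac q3+\ep,\quad B=\frac{2s^3}{27}+\frac{s\ep}3\ge0.\]
So $\zeta_\pm=\xi_\pm\pm s/3$ satisfy $\zeta_-\ge\zeta_+$. Their difference $\Delta=\zeta_--\zeta_+$ thus lies in $[0,s/3]$, and $\Delta^2\le A/3$.

Put $\zeta=(\zeta_++\zeta_-)/2$ and $T=3\zeta^2-A$. Then $T>0$, because $\zeta>(\lambda+\nu)/2$. Differentiation in $u$ gives
\[\zeta'=-\zeta\big(\zeta^2+\tfrac34\Delta^2-A\big),\qquad\Delta'=2B-\big(T+\tfrac14\Delta^2\big)\Delta.\]
The first equation yields $-T'\le6\zeta^4-\frac92A\zeta^2\le\frac23T^2$. As $T\to\infty$ when $u\to0$, we get $T\ge3/(2u)$. The second now yields $(u^{3/2}\Delta)'\le2Bu^{3/2}$, so $\Delta\le4Bu/5$. Substituting $\xi_--\xi_+=2s/3+\Delta$ in \eqref{level} gives $0\le h'(0)/h_0\le s/3+2B/5=s\omega$.
\end{proof}

\begin{lemma}\label{beta}
If $2\le k\le N/2$, then $\Gamma_k<\Gamma_1$.
\end{lemma}

\begin{proof}
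Since $J(x)=4\,\E(W-x)_+\,\E(x-W)_+$, inside the support $J'(x)$ has the sign of
\[\E(W-x\mid W>x)-\E(x-W\mid W<x).\]
As $f$ is log-concave, the first conditional mean is nonincreasing and the second is nondecreasing. Also $J'(0)\ge0$. So $J$ attains its maximum in $[0,s]$ provided that $J'(s)\le0$.

Cutting off a copy of the simplex with ratio $t$ at a vertex, and using the two centroids, gives
\begin{equation}\label{vertex}
\Gamma_1\ge\frac{dN(1-t)^2t^d}{1-t^d}\qquad(0<t<1).
\end{equation}
If $N=4$, then $s=0$ and $\Gamma_2=h_0^2=9/16$, while $t=0.69$ gives $\Gamma_1>0.564$. From now on let $N\ge5$. Then $\ep\le1/5$ and
\begin{equation}\label{qbound}
q\le\frac12+\frac1{N-2}-\frac4N\le\frac12-3\ep+\frac{10}3\ep^2\le\frac12.
\end{equation}
The remainder in Stirling's formula for $\log j!$ lies between $\frac1{12j}-\frac1{360j^3}$ and $\frac1{12j}$. Since $(2^{-3}+3^{-3})/180<0.001$, formula \eqref{hzero} gives
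\begin{equation}\label{stirling}
\log\frac{\pi h_0^2}2\le0.001-\frac q6-\frac\ep2,\qquad
h_0^{-2}\ge M:=1.569\Big(1+\frac q6+\frac\ep2\Big).
\end{equation}

The interval $[0,s]$ lies inside the support. On it $f'/f\le f'(0)/f(0)=-s$. Hence
\[0\le h''=2f\le h_0,\qquad h'''\le-sh'',\qquad h\ge h_0,\qquad h'\le h_0(s\omega+x),\]
and so
\[(h^2)'''\le2h''(3h'-sh)\le6h_0^2(s\delta+x).\]
Integrate from $0$, using Lemma~\ref{slope}. For $0\le z\le1$ we obtain
\begin{equation}\label{poly}
J(sz)\le h_0^2\big(1+qR(z)\big),\qquad J'(s)\le h_0^2sR'(1),
\end{equation}
where
\[R(z)=2\omega z-(M-1-q\omega^2)z^2+q\delta z^3+qz^4/4.\]

We claim that $R'(1)<0$ and that $R(z)\le0.198+0.0196q$ on $[0,1]$. Both $R(z)$ and $R'(1)$ are convex in each of $q$ and $\ep$ separately. So it is enough to check the corners of $[0,\frac12]\times[0,\frac15]$:
\[\begin{array}{c|l|c}
(q,\ep)&\text{coefficientwise upper bound for }R&\text{bound on }[0,1]\\ \hline
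(0,0)&0.6667z-0.569z^2&0.1954\\
(0,1/5)&0.72z-0.7259z^2&0.1786\\
(1/2,0)&0.6963z-0.6391z^2+0.0075z^3+z^4/8&0.2074\\
(1/2,1/5)&0.7497z-0.7864z^2+0.0208z^3+z^4/8&0.1958
\end{array}\]
All four polynomials have negative derivative at $1$. The last column is obtained by maximizing a quadratic. In the last two rows we first use
\[\frac{43}{90}(z^2-z)+\frac2{15}-\frac{z^4}8-\frac{z^3}{120}=\frac18\Big(z-\frac23\Big)^2(1-z)\Big(z+\frac{12}5\Big)\ge0,\]
and in the last row we bound the remaining cubic term using $z^3\le z^2$. The required bounds are $0.198$ for $q=0$ and $0.2078$ for $q=1/2$, so the claim holds.

By \eqref{poly}, the maximum of $J$ is attained in $[0,s]$, and $\Gamma_k\le h_0^2e^{0.198q}$. With \eqref{qbound} and \eqref{stirling}, this gives
\begin{equation}\label{upper}
\log\frac{\pi\Gamma_k}2\le0.001+0.0314q-\frac\ep2\le0.0167-0.5942\ep+0.105\ep^2.
\end{equation}

For the vertex cut, put $v=0.8\ep$ and $L(u)=\log(\sinh u/u)$. Taking $t=e^{-2v}$ in \eqref{vertex} gives
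\[\log\Gamma_1\ge\log1.6-0.8-v+2L(v)-L(0.8-v).\]
We have $L''\le1/3$ and $L(v)\ge v^2/6-v^4/180$. Also $L(0.8)=0.104479\ldots$ and $L'(0.8)=0.25594\ldots$. Therefore
\[\log\frac{\pi\Gamma_1}2\ge0.0171-0.5953\ep+0.106\ep^2.\]
For $\ep\le1/5$ this exceeds the right side of \eqref{upper}.
\end{proof}

By Lemmas~\ref{values} and~\ref{beta}, every optimal hyperplane is parallel to a facet. The centroid condition forces it to cut off a simplex with ratio $1/y_2=t_d$, and by symmetry every vertex occurs. Place the centroid at the origin and call the vertex $v$. With $t=t_d$, the two centroids are $(1-t)v$ and $-(1-t)t^dv/(1-t^d)$, and
\[V_1-V_2=\frac{(1-t)^2t^d}{1-t^d}\|v\|^2.\]
For unit edges, $\|v\|^2=d/(2(d+1))$ and $V_1=\|v\|^2/(d+2)$. Simplifying by \eqref{td}, we arrive at the following theorem, whose case $d=2$ is due to \cite{DR}.

\begin{theorem}\label{thsimplex}
Let $P$ be uniform on a regular simplex in $\R^d$, $d\ge2$, with unit edges and centroid $0$. There are exactly $d+1$ optimal sets of two-means, namely
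\[\Big\{(1-t_d)v,\ -\frac2d\,t_d^{d+1}v\Big\},\qquad v\text{ a vertex}.\]
The smaller region is a regular simplex of probability $t_d^d$, and
\[V_2=\frac d{2(d+1)(d+2)}-\frac{(1-t_d)t_d^{d+1}}{d+1}.\]
Together with Theorem~\ref{thbody}, this gives $\mu_{2,d}=t_d^d$.
\end{theorem}

\section{Optimal sets of $n$-means}

We have shown that $\mu_{2,d}=y_2^{-d}$. The same sequence describes large $n$. We use the one-dimensional case of \cite[Theorem 6.2]{GL}: for a bounded density $\psi$ on $[0,1]$, of any total mass, the least error with $j$ points satisfies
\begin{equation}\label{zador}
j^2V_j(\psi)\longrightarrow\frac1{12}\Big(\int\psi^{1/3}\Big)^3.
\end{equation}
This remains true for densities $\psi_j$ converging uniformly to $\psi$, by comparison with $(\psi-\ep)_+$ and $\psi+\ep$.

\begin{theorem}\label{thn}
Fix $d\ge2$. Then $\mu_{n,d}\le y_n^{-d}$ for every $n$, and $y_n^d\mu_{n,d}\to1$ as $n\to\infty$.
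\end{theorem}

\begin{proof}
Fix $n$ and take right circular cones of height one whose bases shrink to a point. Their error functionals converge uniformly on bounded sets of $n$-tuples. So, along a subsequence, their optimal sets converge to an optimal set for the distribution function $x^d$ on $[0,1]$. By Proposition~\ref{basic} the limit has $n$ distinct points, and its division points are $y_j/y_n$. The probability of the region at the apex tends to $y_n^{-d}$, which proves the first assertion.

For the second, put $\ell=n^{-3/(d+2)}$. Then $\ell^{d+2}=n^{-3}$ and $n\ell\to\infty$. Write $m(a)=P(M(a|\alpha))$. For each $n$ choose a body $K$, an optimal set $\alpha$ and a point $a_0\in\alpha$ with $m(a_0)\le(1+1/n)\mu_{n,d}$. By Lemma~\ref{seq}, $m(a_0)\le C\ell^d$. We must prove that
\begin{equation}\label{goal}
\liminf m(a_0)/\ell^d\ge\kappa_d^{-3d/(d+2)}.
\end{equation}
We pass to a subsequence realizing the lower limit, and to further subsequences as needed. The positive constants $c,C$ depend only on $d$ and on any subscripts shown.

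\emph{Step 1. The body is thin.}
Normalize $K$ so that the segment $[0,1]$ of the first axis is a diameter. Then $K$ projects onto $[0,1]$. Let $f_n$ and $F_n$ be the density and distribution function of this projection, and let $w$ be the greatest distance of a point of $K$ from the axis. By convexity,
\begin{equation}\label{ball}
P(B(z,r))\ge r^d\quad(z\in K,\ r\le1),\qquad f_n(x)\ge\min(x,1-x)^{d-1}.
\end{equation}
Let $\delta(a)$ be the distance from $a$ to the nearest other point of $\alpha$. Deleting $a$ and assigning its region to that point costs $m(a)\delta(a)^2$. By \eqref{ball}, $\delta(a)\le2m(a)^{1/d}$. So deleting $a_0$ costs at most $Cn^{-3}$.

Any convex region can be split so as to save a fraction $c$ of its error. Indeed, use \eqref{gain} with $x=0$ in a direction of greatest variance, together with the standard inequality $(\E|Y|)^2\ge c\Var Y$ for centered log-concave $Y$. Thus $V_{n-1}-V_n\ge cV_{n-1}/n$.

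By the Rogers--Shephard inequality \cite{RS}, a $j$-dimensional marginal of $P$ has density at most $\binom dj$ divided by the volume of its support. So $f_n\le d$, and some planar marginal has density at most $C/w$. Hence $n$ balls of radius $c/n$, or of radius $c\sqrt{w/n}$, cover probability at most $1/2$. It follows that $V_{n-1}\ge c\max(n^{-2},w/n)$. Combining these estimates,
\begin{equation}\label{thin}
w\le C/n,\qquad m(a)\delta(a)^2\ge cn^{-3}\quad(a\in\alpha).
\end{equation}

Suppose that $z\in K$ is at distance $r$ from $\alpha$. Inserting $z$ saves at least $r^2P(B(z,r/3))/3$, also after $a_0$ has been deleted. By optimality this saving is at most $Cn^{-3}$, so \eqref{ball} gives $r\le C\ell$. If $\ep\le z_1\le1-\ep$ and $r\ge12w$, then $P(B(z,r/3))\ge c_\ep r$. Therefore
\begin{equation}\label{cover}
\operatorname{dist}(z,\alpha)\le C\ell\quad(z\in K),\qquad
\operatorname{dist}(z,\alpha)\le C_\ep/n\quad(z\in K,\ \ep\le z_1\le1-\ep).
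\end{equation}
For large $n$, a point $a\in\alpha$ with first coordinate in $[2\ep,1-2\ep]$ thus has $m(a)\le C_\ep/n$. By \eqref{thin} it has $\delta(a)\ge c_\ep/n$.

\emph{Step 2. The limit at the tip.}
By \eqref{thin}, $\delta(a_0)\ge c\ell$ and $w=o(\ell)$. So the region of $a_0$ contains all points of $K$ whose first coordinate is within $c\ell$ of that of $a_0$. Since $m(a_0)\le C\ell^d$, it follows from \eqref{ball} that $a_0$ is within $C\ell$ of an end of the axis, say $0$. It also follows that $f_n(x)\le C\ell^{d-1}$ for some $x\in[c\ell,C\ell]$.

By concavity of $f_n^{1/(d-1)}$, the functions $\ell^{1-d}f_n(\ell x)$ are then uniformly bounded on bounded intervals. Along a subsequence they converge locally uniformly on $(0,\infty)$ to a function $g\ge x^{d-1}$ with $g^{1/(d-1)}$ concave. In particular $g$ is nondecreasing, and $g(x)\sim d\gamma^dx^{d-1}$ as $x\to\infty$ for some $\gamma>0$. With $G(x)=\int_0^xg$, the function $G^{1/d}$ is concave, being the limit of $F_n(\ell x)^{1/d}/\ell$, and it is asymptotic to $\gamma x$. Consequently
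\begin{equation}\label{Lambda}
\int_0^xg^{1/3}\sim\Lambda\,G(x)^{(d+2)/(3d)},\qquad\Lambda=\frac{3d}{d+2}(\gamma d)^{-2/3}.
\end{equation}

By \eqref{cover}, points $a\in\alpha$ with $\|a\|\le R\ell$ have $m(a)\le C_R\ell^d$, and so $\delta(a)\ge c_R\ell$. Hence we may assume that $\alpha/\ell$ converges, without collisions, to a locally finite sequence on $[0,\infty)$ with bounded gaps. Its Voronoi regions are intervals $[x_{j-1},x_j]$ with $x_0=0$. Their masses and centroids for $g$ are the limits of those of the rescaled regions. So Lemma~\ref{compare} applies, and $u_j=G(x_j)^{1/d}\le u_1y_j$.

Let $r$ be the common distance from $x_j$ to the two adjacent centroids. As $g$ is nondecreasing, the left interval has mass at most $2rg(x_j)$ and the right interval has mass at least $2rg(x_j)$. The first interval is therefore the lightest, and
\begin{equation}\label{first}
\lim m(a_0)/\ell^d\ge u_1^d.
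\end{equation}

We may also assume that $f_n\to f$ locally uniformly on $(0,1)$, where $f$ is a probability density with distribution function $F$. For fixed $x>0$ and $R$, concavity gives $(F_n^{1/d})'(x)\le F_n(R\ell)^{1/d}/(R\ell)$ when $n$ is large. Letting $n\to\infty$ and then $R\to\infty$, we find $f\le\gamma dF^{1-1/d}$. Hence
\begin{equation}\label{integral}
\int_0^1f^{1/3}\,dx=\int f^{-2/3}\,dF\ge(\gamma d)^{-2/3}\int_0^1v^{-2(d-1)/(3d)}\,dv=\Lambda.
\end{equation}

\emph{Step 3. Removing points from the tip.}
Fix any $p>\Lambda^3\kappa_d^3u_1^{d+2}/6$. For integers $T\ge2$ and $k\ge1$, put $j=Tk$. Replace the first $j$ limit points by an optimal set of $j-k$ points for $g$ on $[0,x_j]$. The functions $x_j^{1-d}g(x_jx)$ converge uniformly on $[0,1]$ as $j\to\infty$. So by \eqref{zador} and \eqref{Lambda}, the replacement costs at most
\[\frac{\Lambda^3u_j^{d+2}}{12j^2}\Big((1-1/T)^{-2}-1+o(1)\Big)\qquad(k\to\infty).\]
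Here $u_j^{d+2}\le(1+o(1))u_1^{d+2}\kappa_d^3j^3$. If $T$ is fixed large enough, the cost is at most $pk$ for all large $k$. Thus, for some constant $C'$, it is at most $pk+C'$ for every $k$.

In the original scale this means the following. For each fixed $k$, we can lower the number of points by $k$, reassigning only regions within $o(1)$ of the origin, at a cost of at most
\begin{equation}\label{price}
(pk+C'+o(1))n^{-3}\qquad(n\to\infty).
\end{equation}

\emph{Step 4. Inserting them in the middle.}
Fix $\ep>0$, a point $x\in[3\ep,1-3\ep]$ and a large $L$. In this step the constants in $O(\cdot)$ may depend on $d,\ep,p,C'$, but not on $x$ or $L$. Let $Z_n(x)$ be the number of points of $\alpha$ with first coordinate in $[x,x+L/n)$. We claim that
\begin{equation}\label{count}
\liminf_nZ_n(x)\ge L\Big(\frac{f(x)}{6p}\Big)^{1/3}-O(\sqrt L).
\end{equation}

Take a subsequence realizing this lower limit. Move the point $x$ of the axis to the origin, dilate by $n$, and multiply $P$ by $n$. Errors are then multiplied by $n^3$. Since $K$ contains the whole diameter, any two sections at bounded rescaled distance from the origin contain each other after a dilation by $1+o(1)$. So, along a further subsequence, the measures converge locally weakly to $f(x)\,dt\otimes\nu$. Here $t$ is the first coordinate, and $\nu$ is a probability measure on a ball of radius $C$ in $\R^{d-1}$.

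By Step 1 we may assume that the rescaled sets $\alpha$ converge, without collisions, to a set $\beta$. It has $O(1)$ points over each unit interval of the axis, and each point of the support of the limit measure is within $O(1)$ of it.

For an interval $I$, let $Z(I)$ be the number of points of $\beta$ over $I$, and let $\mathcal E(I)$ be the error over $I$. At most $Z(I)+O(1)$ points serve as nearest points over $I$. Write $Z$ and $\mathcal E$ when $I=[0,L)$, and split $\mathcal E=\mathcal E_\parallel+\mathcal E_\perp$ into the contributions of the first coordinate and of the others. The optimal error for a uniform interval gives
\begin{equation}\label{long}
\mathcal E_\parallel\ge\frac{f(x)L^3}{12(Z+O(1))^2}.
\end{equation}

Divide $[0,L)$ into $q=\lceil\sqrt L\,\rceil$ equal intervals. One of them, $I$, satisfies
\[\mathcal E(I)+pZ(I)\le(\mathcal E+pZ)/q.\]
Put $\lambda=1-1/q$. Multiply the first coordinates of the points serving $[0,L)$ by $\lambda$, and use these points over $[0,\lambda L)$. Over $[\lambda L,L)$ use a translated copy of the points serving $I$. Keep the old points outside $[0,L)$ and those within $O(1)$ of its ends, so that the error elsewhere does not increase. The new error over $[0,L)$ is at most
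\[\lambda^3\mathcal E_\parallel+\lambda\mathcal E_\perp+\mathcal E(I),\]
and the number of points has grown by at most $k=Z(I)+O(1)$.

Make this replacement in $\alpha$ for large $n$, and remove $k$ points from the tip as in Step 3. The two changes concern disjoint parts of $K$. Since $\alpha$ is optimal, \eqref{price} gives in the limit
\[\mathcal E-\lambda^3\mathcal E_\parallel-\lambda\mathcal E_\perp-\mathcal E(I)\le pZ(I)+O(1).\]
By the choice of $I$ the term $\mathcal E_\perp$ cancels, leaving
\[\lambda(1+\lambda)\mathcal E_\parallel\le pZ+O(q).\]
Together with \eqref{long}, this gives $(Z+O(q))^3\ge\lambda(1+\lambda)f(x)L^3/(12p)$. As $Z_n(x)=Z+O(1)$ for large $n$, the claim \eqref{count} follows.

Each of the $n$ points contributes at most $L/n$ to $\int Z_n(x)\,dx$, so this integral is at most $L$. Apply Fatou's lemma to \eqref{count}, and let $L\to\infty$ and then $\ep\to0$. We get $\int_0^1f^{1/3}\le(6p)^{1/3}$, so $\Lambda^3\le6p$ by \eqref{integral}. This holds for every $p$ allowed in Step 3, whence $\kappa_d^3u_1^{d+2}\ge1$. Now \eqref{first} gives \eqref{goal}.
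\end{proof}

Combining the theorem with Lemma~\ref{seq} gives the asymptotic formula.

\begin{cor}
For fixed $d\ge2$,
\[\mu_{n,d}\sim(\kappa_dn)^{-3d/(d+2)}\qquad(n\to\infty).\]
\end{cor}

In the plane the sequence \eqref{rec} begins $0,\ 1,\ 1.6180,\ 2.1614,\ 2.6614$. Numerically $\kappa_2\approx0.89$, so $\mu_{n,2}$ is about $1.19\,n^{-3/2}$ for large $n$.

The formula $\mu_{n,d}=y_n^{-d}$ is exact for $n=2$ and holds asymptotically. Lemma~\ref{compare} also shows that, for every $n$, the two end regions of a collinear optimal set have probability at least $y_n^{-d}$. This suggests the following statement, which we have not proved.

\begin{conj}
For all $n\ge3$ and $d\ge2$, we have $\mu_{n,d}=y_n^{-d}$.
\end{conj}

\begin{thebibliography}{9999}

\bibitem[AG]{AG} G. Ambrus and B. G\'argy\'an, \emph{Minimal central slices of the regular simplex}, arXiv:2609.12714.

\bibitem[BP]{BP} S. Brazitikos and C. Pandis, \emph{Sharp inequalities for symmetric polynomials, Hunter's conjecture, and moments of exponential random variables}, arXiv:2512.12254.

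\bibitem[CL]{CL} R. Choksi and X.Y. Lu, \emph{Bounds on the geometric complexity of optimal centroidal Voronoi tesselations in 3D}, arXiv:1806.07591.

\bibitem[DR]{DR} C.P. Dettmann and M.K. Roychowdhury, \emph{Quantization for uniform distributions on equilateral triangles}, Real Analysis Exchange, 42 (2017), 149--166; arXiv:1508.00498.

\bibitem[G]{G} B. Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math., 10 (1960), 1257--1261.

\bibitem[GL]{GL} S. Graf and H. Luschgy, \emph{Foundations of quantization for probability distributions}, Lecture Notes in Mathematics 1730, Springer, Berlin, 2000.

\bibitem[GLP]{GLP} S. Graf, H. Luschgy and G. Pag\`es, \emph{The local quantization behavior of absolutely continuous probabilities}, Ann. Probab., 40 (2012), 1795--1828.

\bibitem[JS]{JS} K. Jogdeo and S.M. Samuels, \emph{Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation}, Ann. Math. Statist., 39 (1968), 1191--1195.

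\bibitem[K]{K} S. Karlin, \emph{Total positivity, Vol.~I}, Stanford University Press, 1968.

\bibitem[KKZ]{KKZ} Y. Klochkov, A. Kroshnin and N. Zhivotovskiy, \emph{Robust $k$-means clustering for distributions with two moments}, Ann. Statist., 49 (2021), 2206--2230.

\bibitem[RS]{RS} C.A. Rogers and G.C. Shephard, \emph{Convex bodies associated with a given convex body}, J. London Math. Soc., 33 (1958), 270--281.

\bibitem[W]{W} S. Webb, \emph{Central slices of the regular simplex}, Geom. Dedicata, 61 (1996), 19--28.

\end{thebibliography}
\end{document}
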